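\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\hk}{hk}

\newtheorem*{thm*}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[The range of the sine and Poisson approximations]{The range of the sine and Poisson approximations for the tensor product of two random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


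\begin{document}

\begin{abstract}
Take the tensor product of two independent Haar unitary matrices of sizes $2\le m\le n$, let $n\to\infty$, and observe its eigenphases in an arc of $L$ mean spacings. We prove that their total variation distance to a superposition of $m$ independent sine processes tends to zero if and only if $L=o(\max\{nm^{-1/3},(mn)^{3/7}\})$. Their distance to the Poisson process tends to zero if and only if $L=o(\min\{m,(mn)^{3/7}\})$. When $m\to\infty$, we compute the first distance up to $o(1)$ for every $L$. For $m=n$ and $L=tn^{6/7}$, both distances converge to $1-\exp(-\pi^4t^7/11340)$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum system made of two chaotic parts which do not interact is commonly modelled by $A\otimes A'$, where $A$ and $A'$ are independent and Haar distributed in $U(m)$ and $U(n)$. Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite{TSKZZ} showed that for $m=n\to\infty$ the spectrum of this matrix is locally Poissonian. Tkocz \cite{Tk} extended this to arbitrary $m,n\to\infty$, and found that for fixed $m$ the local limit is a superposition of $m$ independent sine processes. Extreme spacings were studied in \cite{STKZ}.

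These limit theorems concern arcs which contain a bounded number of eigenvalues on average. They cannot hold on the whole circle, since the $mn$ eigenvalues depend on only $m+n$ parameters. We determine how long an arc must be before some statistical test can tell the spectrum from its local limit. For a single matrix, total variation bounds for the number of eigenvalues in a growing arc are due to Meckes and Meckes \cite{MM}. Poisson approximation of superpositions of \emph{independent} repulsive processes is quantified in \cite{DV}, and sharp asymptotics on a fixed interval for powers of a Haar matrix are given in \cite{Ir}. We are not aware of an earlier result of this kind for tensor products on growing arcs.

Notation and the theorem follow below. Section 2 contains the proofs, and Section 3 gives an application to products of several matrices.

\subsection{Background and notation}

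We refer to \cite{HKPV} for determinantal processes and their correlation functions $\rho^{(k)}$. Let $\Pi$ be the Poisson process of intensity one on $\R$. Let $\Sigma$ be the sine process, the determinantal process with kernel $\frac{\sin\pi(u-v)}{\pi(u-v)}$, and for independent copies $\Sigma_1,\dots,\Sigma_m$ put
\[ \Sigma^{[m]}=m\Sigma_1\cup\dots\cup m\Sigma_m. \]
As in \cite{Tk}, $\Xi_m$, $\Xi_n'$ and $\Xi_m\otimes\Xi_n'$ are the sets of eigenphases in $[0,2\pi)$ of $A$, $A'$ and $A\otimes A'$, and
\[ \Theta_{m,n}=\frac{mn}{2\pi}(\Xi_m\otimes\Xi_n'-\pi). \]
We write $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. For point processes $\Phi$ and $\Psi$, $d_L(\Phi,\Psi)$ is this distance between the laws of their restrictions to $[-L/2,L/2]$. It is nondecreasing in $L$.

An \emph{additive quadruple} consists of four distinct points with $\theta_1+\theta_2=\theta_3+\theta_4$. Let $\mathcal Q_L$ be the event that $\Theta_{m,n}$ has one in $[-L/2,L/2]$. Almost surely $\Pi$ and $\Sigma^{[m]}$ have none, so
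\begin{equation}\label{eq:test}
d_L(\Theta_{m,n},\Sigma^{[m]})\ge\p(\mathcal Q_L),\qquad d_L(\Theta_{m,n},\Pi)\ge\p(\mathcal Q_L).
\end{equation}
Finally, let $h(u)$ be the probability that $\Sigma$ has at least two points in $[0,u]$, and set
\begin{equation}\label{eq:lambda}
\lambda=\lambda(m,n,L)=\frac{\pi^2}{3}\,\frac{mL^3}{n^3}\int_0^1s^2\,h\Big((1-s)\frac Lm\Big)\dd s.
\end{equation}

\subsection{Results}

\begin{thm*}
Let $n\to\infty$, and let $m=m(n)$ and $L=L(n)$ satisfy $2\le m\le n$ and $1\le L\le mn$.
\begin{enumerate}[(a)]
\item If $m\to\infty$ or $L=o(n)$, then
\[ d_L(\Theta_{m,n},\Sigma^{[m]})=\p(\mathcal Q_L)+o(1)=1-e^{-\lambda}+o(1). \]
\item $d_L(\Theta_{m,n},\Sigma^{[m]})\to0$ if and only if $L=o\big(\max\{nm^{-1/3},(mn)^{3/7}\}\big)$.
\item $d_L(\Theta_{m,n},\Pi)\to0$ if and only if $L=o\big(\min\{m,(mn)^{3/7}\}\big)$. Moreover, if $L=o(m)$, then
\[ d_L(\Theta_{m,n},\Pi)=1-\exp\Big(-\frac{\pi^4}{11340}\,\frac{L^7}{m^3n^3}\Big)+o(1). \]
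\end{enumerate}
\end{thm*}

\begin{remark}[Comparison with the local limits]
For bounded $L$, parts (b) and (c) give the two limits in distribution of \cite{Tk}, now in total variation. For fixed $m$ the approximation extends to every arc whose length tends to zero, and for $m=n$ to arcs with $o(n^{6/7})$ eigenvalues. The theorem of \cite{Tk} is phrased in terms of correlation functions. Strictly speaking, the factorial moment measures of $\Theta_{m,n}$ of orders $4\le k\le mn$ have a singular part, because of additive quadruples. These are rare in bounded windows, but by (a) looking for them is an asymptotically optimal test against $\Sigma^{[m]}$.
\end{remark}

\begin{remark}[Where the exponents come from]
In a given arc, $A\otimes A'$ displays $m$ arcs of the spectrum of $A'$ on top of each other. About $mL^3/n^3$ pairs of these arcs overlap. An overlap produces a quadruple when it contains two eigenvalues of $A'$, which has probability of order $\min\{1,L/m\}^4$. The picture therefore changes at $m=n^{3/4}$. For smaller $m$, the Poisson approximation ends at $L\asymp m$, while the sine approximation lasts until $L\asymp nm^{-1/3}$. For larger $m$, both end at $L\asymp(mn)^{3/7}$.
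\end{remark}

\begin{remark}[The method]
The main task is to show that no other dependence between the $m$ arcs can be detected. We use the fact that the superposition of the $m$ components of a determinantal process keeps its law when the kernel is conjugated by an element of $U(m)$. Averaging the corresponding fermionic state over this group gains a factor $1/m$ in the relevant norm of the kernel (Lemma \ref{lem:comp}). The link between determinantal processes and quasi-free states is classical, see \cite{Ol}, and other distance bounds for such states are proved in \cite{BMEL}. The quantum $\chi^2$-divergence which we use is one of those in \cite{TKRWV}. The principle that forgetting labels brings a sample close to an i.i.d.\ one is developed for permutations by Han and Niles-Weed \cite{HN}.
\end{remark}

\section{Proofs}

We first collect some standard tools. The letter $C$ denotes constants which may change from line to line. We write $\chi^2(\mu|\nu)=\int(\dd\mu/\dd\nu)^2\dd\nu-1$, so that $4\TV^2\le\chi^2$. A determinantal process with a trace class kernel $0\le K\le1$ satisfies $\E\prod_x(1+g(x))=\det(1+gK)$. Its correlation functions obey Fischer's inequality $\rho(\omega\cup\omega')\le\rho(\omega)\rho(\omega')$. For a trace class operator $T$, and for a nonnegative Hermitian form $\mathfrak q$ in standard complex Gaussian variables with $\E\mathfrak q<1$,
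\begin{equation}\label{eq:det}
|\det(1+T)|^2\le\exp\big(2\re\Tr T+\|T\|_\HS^2\big),\qquad \E e^{\mathfrak q}\le\frac1{1-\E\mathfrak q}.
\end{equation}

We work on the circle $\R/\Z$, with its distance $d$, and put $X=\Xi_m/2\pi$, $Y=\Xi_n'/2\pi$,
\[ \eps=\frac L{mn},\qquad\delta=m\eps,\qquad\ell=n\eps,\qquad\ell_1=\ell\wedge1. \]
Note that $\delta\le\ell$. By invariance under rotations and reflections, the restriction of $\Theta_{m,n}$ to $[-L/2,L/2]$, divided by $mn$, has the law of
\begin{equation}\label{eq:union}
\bigcup_{x\in X}(Y-x)\cap[-\eps/2,\eps/2].
\end{equation}

We shall need the repulsion bound
\begin{equation}\label{eq:rep}
\rho_X^{(k)}(x_1,\dots,x_k)\le C_km^k\prod_{i<j}\big(1\wedge m\,d(x_i,x_j)\big)^2.
\end{equation}
To see it, put $z_j=e^{2\pi ix_j}$. The left side is the sum of $|\det[z_i^{a_j}]|^2$ over integers $0\le a_1<\dots<a_k<m$. Each determinant is the Vandermonde determinant times a Schur polynomial, and the latter has modulus at most $\prod_{i<j}\frac{a_j-a_i}{j-i}$. Hence $\rho_X^{(k)}\le m^k\prod_{i<j}(2\pi m\,d(x_i,x_j))^2$. Apply this to each component of the graph which joins points at distance at most $1/m$, and use Fischer's inequality.

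Letting $m\to\infty$ gives the analogous bound for $\Sigma$. In particular, the expected number of triples of $\Sigma$ in $[0,u]$ is $O(u^9)$. Since $\rho_\Sigma^{(2)}(0,t)\sim\pi^2t^2/3$, we get $h(u)\sim\pi^2u^4/36$ as $u\to0$. Also, $h$ is continuous and increases to $1$. Therefore
\begin{equation}\label{eq:order}
\lambda\asymp m\delta^3\ell_1^4=\min\Big\{\frac{mL^3}{n^3},\frac{L^7}{m^3n^3}\Big\},\qquad m(\delta\wedge1)^7\le C\lambda,
\end{equation}
and, as $\int_0^1s^2(1-s)^4\dd s=1/105$,
\begin{equation}\label{eq:small}
\lambda\sim\frac{\pi^4}{11340}\,\frac{L^7}{m^3n^3}\qquad\text{if }\ell\to0.
\end{equation}

\subsection{Comparing superpositions}

Let a finite index set be divided into classes, and let $m_b$ be the size of the class $b$. To each index $i$ attach a bounded interval $J_i$ and a trace class operator $S_i$ on $L^2(J_i)$, both depending only on the class of $i$. Assume $0<\langle\phi,S_i\phi\rangle<1$ for all unit vectors $\phi$, and put
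\[ W_i=(S_i(1-S_i))^{1/4},\qquad H=\bigoplus_iL^2(J_i),\qquad K_0=\bigoplus_iS_i. \]
A trace class operator $0\le K\le1$ on $H$ defines a determinantal process on the disjoint union of the $J_i$. Superpose the $m_b$ configurations within each class $b$, and let $\mathcal L_K$ be the joint law of these superpositions.

\begin{lemma}\label{lem:comp}
Suppose that the blocks of $K-K_0$ have the form
\begin{equation}\label{eq:form}
(K-K_0)_{ij}=\int\beta_{ij}(\zeta)\,\big(W_iv_i(\zeta)\big)\big(W_jv_j'(\zeta)\big)^*\,\mu(\dd\zeta),
\end{equation}
where $\mu$ is a probability measure, the $\beta_{ij}$ are bounded functions, and the vectors $v_i(\zeta),v_i'(\zeta)$ have norm at most one. Put
\[ a_{ij}=\int|\beta_{ij}|^2\dd\mu,\qquad \mathsf A_{bc}=\frac1{\sqrt{m_bm_c}}\sum_{i\in b,\,j\in c}a_{ij}+\1_{\{b=c\}}\sum_{i\in b}a_{ii}. \]
Let $r$ be the largest row sum of $\mathsf A$, and $R$ the sum of all its entries. Then
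\begin{enumerate}[(i)]
\item $1+\chi^2(\mathcal L_K|\mathcal L_{K_0})\le\exp\big(\sum_{i,j}a_{ij}\big)$;
\item if $r\le1/(24e)$, then $\chi^2(\mathcal L_K|\mathcal L_{K_0})\le C(\Tr\mathsf A+rR)e^{CR}$ with an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finite dimension.} Cut each $J_i$ into $2^N$ equal cells, and let $P$ project onto the functions constant on cells. Put $W=\bigoplus W_i$, and on the range of $P$ put $W_P=(PK_0P-(PK_0P)^2)^{1/4}$. Then $(PW^2P)^2\le PW^4P\le W_P^4$. The square root is operator monotone, so $PW^2P\le W_P^2$, which means that $W_P^{-1}PW$ is a contraction. Thus the matrices $PKP$ and $PK_0P$ satisfy \eqref{eq:form} with the same $\beta_{ij}$.

As $N\to\infty$, these matrices converge to $K$ and $K_0$ in trace norm. Hence, for the corresponding discrete processes, the counts in the cells of any fixed dyadic partition converge in law. By Fatou's lemma and martingale convergence, a bound on $\chi^2$ passes to the limit. We may therefore assume that the $J_i$ are finite sets. Write
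\[ H=\bigoplus_bH_b\otimes\C^{m_b},\qquad F=W^{-1}(K-K_0)W^{-1}. \]
Then $F_{ij}=\int\beta_{ij}v_iv_j'^*\dd\mu$, and $\|F_{ij}\|_\HS^2\le a_{ij}$.

\emph{Step 2: averaging a quasi-free state.} Let $\Lambda H$ be the exterior algebra of $H$, and let $\Lambda T=\bigoplus_k\Lambda^kT$ for an operator $T$ on $H$. Let $D_K$ be the density matrix on $\Lambda H$ of the quasi-free state with symbol $K$. In terms of the annihilation operators of any orthonormal basis,
\begin{equation}\label{eq:wick}
\Tr\big(D_K\,c_{\alpha_k}^*\cdots c_{\alpha_1}^*c_{\gamma_1}\cdots c_{\gamma_l}\big)=\1_{\{k=l\}}\det[K_{\gamma_s\alpha_t}].
\end{equation}
In this state the occupation numbers of the sites form the determinantal process with kernel $K$.

The group $G=\prod_bU(m_b)$ acts on $H$. It commutes with $K_0$ and with every multiplication operator $g=\bigoplus_bg_b\otimes1$. The determinants $\det(1+gK)$ determine $\mathcal L_K$, so $\mathcal L_{UKU^*}=\mathcal L_K$ for $U\in G$. Consequently, $\mathcal L_K$ is also the law of the superpositions in the state $\bar D=\int_GD_{UKU^*}\dd U$.

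The matrix $\sigma=D_{K_0}$ is positive definite. Equip the operators on $\Lambda H$ with the Hilbert norm $\|f\|_\sigma^2=\Tr(\sigma^{1/2}f^*\sigma^{1/2}f)$. Regard $f=\dd\mathcal L_K/\dd\mathcal L_{K_0}$ as a function of the occupation numbers. Then
\[ 1+\chi^2=\Tr(\bar Df)=\Tr(\sigma f^2)\ge\|f\|_\sigma^2, \]
by the Cauchy--Schwarz inequality. Hence $1+\chi^2$ is at most the squared norm of the functional $\Tr(\bar D\,\cdot\,)$.

To compute this norm, take an eigenbasis of $K_0$, with eigenvalues $\kappa_\alpha$. For sets $\mathcal S,\mathcal T$ of basis indices let
\[ w_{\mathcal S,\mathcal T}=\prod_{\alpha\in\mathcal S\setminus\mathcal T}c_\alpha^*\prod_{\alpha\in\mathcal T\setminus\mathcal S}c_\alpha\prod_{\alpha\in\mathcal S\cap\mathcal T}(c_\alpha^*c_\alpha-\kappa_\alpha). \]
In this basis $\sigma$ is a product state. Checking one mode at a time, we see that the $w_{\mathcal S,\mathcal T}$ form an orthogonal basis, with
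\[ \|w_{\mathcal S,\mathcal T}\|_\sigma=\prod_{\alpha\in\mathcal S}(\kappa_\alpha(1-\kappa_\alpha))^{1/4}\prod_{\alpha\in\mathcal T}(\kappa_\alpha(1-\kappa_\alpha))^{1/4}. \]
By \eqref{eq:wick} and multilinearity, $\Tr(D_Kw_{\mathcal S,\mathcal T})$ vanishes if $|\mathcal S|\ne|\mathcal T|$, and otherwise equals
\[ \pm\det(K-K_0)_{\mathcal T,\mathcal S}=\pm\|w_{\mathcal S,\mathcal T}\|_\sigma\det F_{\mathcal T,\mathcal S}, \]
with a sign independent of $K$. The minors of $F$ are the entries of $\Lambda F$, so
\begin{equation}\label{eq:avg}
1+\chi^2\le\Big\|\int_G\Lambda(UFU^*)\,\dd U\Big\|_\HS^2.
\end{equation}
The right side is at most $\|\Lambda F\|_\HS^2=\det(1+F^*F)\le\exp\|F\|_\HS^2$. This proves (i).

\emph{Step 3: a Gaussian integral.} Let $M_b$ be independent matrices on $H_b$ with i.i.d.\ centred complex Gaussian entries of variance $e/m_b$, and let $M=\bigoplus_bM_b\otimes1$. We claim that
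\begin{equation}\label{eq:gauss}
1+\chi^2\le\E|\det(1+MF)|^2.
\end{equation}
Skew Howe duality \cite{Ho} gives the orthogonal decomposition
\[ \Lambda(H_b\otimes\C^{m_b})=\bigoplus_\nu\mathbb S_\nu(H_b)\otimes\mathbb S_{\nu'}(\C^{m_b}). \]
Here $\nu$ runs over the Young diagrams with at most $\dim H_b$ rows and $m_b$ columns, $\nu'$ is the transposed diagram, and $\mathbb S_\nu$ is the Schur functor. Taking the tensor product over $b$ decomposes $\Lambda H$ into summands indexed by tuples $\boldsymbol\nu=(\nu_b)$. Let $F_{\boldsymbol\nu}$ be the partial trace, over $\bigotimes_b\mathbb S_{\nu_b'}(\C^{m_b})$, of the corresponding diagonal block of $\Lambda F$. By Schur's lemma, the right side of \eqref{eq:avg} equals
\begin{equation}\label{eq:schur1}
\sum_{\boldsymbol\nu}\|F_{\boldsymbol\nu}\|_\HS^2\prod_b\frac1{\dim\mathbb S_{\nu_b'}(\C^{m_b})}.
\end{equation}
On the other hand,
\[ \det(1+MF)=\Tr(\Lambda M\,\Lambda F)=\sum_{\boldsymbol\nu}\Tr\Big(F_{\boldsymbol\nu}\bigotimes_b\mathbb S_{\nu_b}(M_b)\Big). \]
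By invariance under left and right unitary multiplication, the entries of the matrices $\mathbb S_\nu(M_b)$ are orthogonal in $L^2$, and their second moments depend only on $\nu$. A standard complex Gaussian $k\times k$ matrix $Z$ satisfies $\E\|\mathbb S_\nu(Z)\|_\HS^2=\hk(\nu)(\dim\mathbb S_\nu(\C^k))^2$, where $\hk(\nu)$ is the product of the hook lengths \cite{HSS}. So the right side of \eqref{eq:gauss} equals
\begin{equation}\label{eq:schur2}
\sum_{\boldsymbol\nu}\|F_{\boldsymbol\nu}\|_\HS^2\prod_b(e/m_b)^{|\nu_b|}\hk(\nu_b).
\end{equation}
The hook content formula gives
\[ \hk(\nu)\dim\mathbb S_{\nu'}(\C^{m_b})=\prod_{(s,t)\in\nu}(m_b+s-t)\ge(m_b/e)^{|\nu|}, \]
because a row of length $k$ contributes at least $m_b!/(m_b-k)!\ge(m_b/e)^k$. Thus \eqref{eq:schur1} is at most \eqref{eq:schur2}, and the claim follows.

\emph{Step 4: estimating the integral.} For a set $\mathcal C$ of classes, let $Z_{\mathcal C}$ be the sum of those monomials of $\det(1+MF)$ which involve exactly the matrices $M_b$, $b\in\mathcal C$. Distinct monomials are orthogonal and $Z_\emptyset=1$, so $\chi^2\le\sum_{\mathcal C\ne\emptyset}\E|Z_{\mathcal C}|^2$.

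Fix $\mathcal C$ and numbers $t_b\ge1$, $b\in\mathcal C$. Let $M^t$ be obtained from $M$ by multiplying $M_b$ by $\sqrt{t_b}$ for $b\in\mathcal C$, and by zero otherwise. By orthogonality,
\begin{equation}\label{eq:scale}
\E|Z_{\mathcal C}|^2\prod_{b\in\mathcal C}t_b\le\E|\det(1+M^tF)|^2.
\end{equation}
The identity $\det(1+T_1T_2)=\det(1+T_2T_1)$ shows that $\det(1+M^tF)=\det(1+T)$, where $T$ is the operator on vector valued $L^2(\mu)$ with kernel
\[ T(\zeta,i;\zeta',j)=\sqrt{t_b}\,\Big(\frac{m_b}{m_c}\Big)^{1/4}\big(v_i'(\zeta)^*M_bv_i(\zeta')\big)\beta_{ij}(\zeta'),\qquad i\in b,\ j\in c,\ \ b,c\in\mathcal C. \]
Here we have deleted the vanishing rows and their columns, and conjugated by the diagonal matrix with entries $m_b^{1/4}$.

Grouping rows by classes, write $\|T\|_\HS^2=\sum_b\mathfrak q_b$ and $\Tr T=\sum_b\tau_b$. Then $\mathfrak q_b$ is a nonnegative Hermitian form in $M_b$, and $\tau_b=\sqrt{t_b}\Tr(M_b\sum_{i\in b}F_{ii})$ is complex Gaussian. Moreover,
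\[ \E\mathfrak q_b+\E|\tau_b|^2\le e\,t_b\,r_b(\mathcal C),\qquad\text{where } r_b(\mathcal C)=\sum_{c\in\mathcal C}\mathsf A_{bc}. \]
Choose $t_b=1/(4e\,r_b(\mathcal C))$, letting $t_b\to\infty$ if $r_b(\mathcal C)=0$. By \eqref{eq:det}, independence and the Cauchy--Schwarz inequality, the right side of \eqref{eq:scale} is at most
\[ \prod_{b\in\mathcal C}\big(\E e^{4\re\tau_b}\,\E e^{2\mathfrak q_b}\big)^{1/2}\le(2e)^{|\mathcal C|/2}\le3^{|\mathcal C|}. \]
With $C_0=12e$ we obtain
\[ \chi^2\le\sum_{\mathcal C\ne\emptyset}\prod_{b\in\mathcal C}C_0r_b(\mathcal C)=\sum_{\mathcal C\ne\emptyset}\ \sum_{\varphi\colon\mathcal C\to\mathcal C}\ \prod_{b\in\mathcal C}C_0\mathsf A_{b\varphi(b)}. \]
Every map $\varphi$ has a cycle. Once a cycle is chosen, each remaining class either lies outside $\mathcal C$ or has some image. Hence
\[ \chi^2\le\sum_{k\ge1}C_0^k\Tr\mathsf A^k\cdot\prod_b\Big(1+C_0\sum_c\mathsf A_{bc}\Big). \]
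Since $\Tr\mathsf A^k\le Rr^{k-1}$ and $C_0r\le1/2$, part (ii) follows.
\end{proof}

Overlapping arcs will be handled by the next lemma, a second moment computation in the spirit of \cite{HN}.

\begin{lemma}\label{lem:match}
Let $\sP$ be a probability measure, and let $\sQ$ be a coupling of $\sP$ with itself which has a density $g\in L^2(\sP\otimes\sP)$. Permute uniformly at random the $m$ coordinates of a sample from $\sQ^{\otimes p}\otimes\sP^{\otimes(m-2p)}$. The resulting law is within $4p\|g\|_2/m$ of $\sP^{\otimes m}$ in total variation.
\end{lemma}

\begin{proof}
Its density is $\sum_{k=0}^p\binom pk\binom m{2k}^{-1}\sum_{|B|=2k}g_B$, where $g_B$ is the symmetrisation of $(g-1)^{\otimes k}$ in the variables indexed by $B$. Both partial integrals of $g-1$ vanish, so the $g_B$ are orthogonal, and $\|g_B\|_2\le\|g\|_2^k$. Since $\binom pk^2\le\binom{2p}{2k}\le(2p/m)^{2k}\binom m{2k}$, we get $\chi^2\le\sum_{k\ge1}x^{2k}$ with $x=2p\|g\|_2/m$. This gives the bound when $x\le1/2$, and otherwise the bound is trivial.
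\end{proof}

\subsection{An estimate for the sine kernel}

To apply Lemma \ref{lem:comp} we need vectors in the range of $W_i$, with bounds which do not deteriorate when the interval contains many points. Let $e_\zeta(u)=e^{2\pi i\zeta u}$.

\begin{lemma}\label{lem:prolate}
Let $n,w>0$, let $S$ be the operator on $L^2[-w/2,w/2]$ with kernel $\frac{\sin\pi n(u-v)}{\pi(u-v)}$, and let $W=(S(1-S))^{1/4}$. For $0<\eta<1$ and complex $\zeta$ with $|\zeta|=n/2$, the function $e_\zeta$ lies in the range of $W$, and
\[ \|W^{-1}e_\zeta\|^2\le C_\eta\,w\,(1\wedge nw)^{-1/2}\exp\big(2\pi(1+\eta)w|\im\zeta|\big). \]
\end{lemma}

\begin{proof}
Rescale the interval to $[-1,1]$ and put $a=\pi nw/2$. We must show that
\begin{equation}\label{eq:goal}
\|W^{-1}e^{iz\cdot}\|^2\le C_\eta(1\wedge a)^{-1/2}e^{2(1+\eta)t}\qquad\text{for }|z|=a,\ t=|\im z|.
\end{equation}
For a unit vector $\phi$ let $\Phi(z)=(2\pi)^{-1/2}\int_{-1}^1\phi(x)e^{-izx}\dd x$. This function is entire, $|\Phi(z)|\le e^{|\im z|}$, and
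\[ \int_{[-a,a]}|\Phi|^2=\langle\phi,S\phi\rangle,\qquad\int_{\R\setminus[-a,a]}|\Phi|^2=\langle\phi,(1-S)\phi\rangle. \]
In particular both quantities are positive.

We use a standard form of propagation of smallness. Let $0<\theta\le1$, and let $E\subset\R$ be an interval of length $\varrho$ with $\int_E|\Phi|^2\le\varrho\theta^2$. Then
\begin{equation}\label{eq:prop}
|\Phi(z)|\le C\theta^{3/4}e^{C\varrho}\qquad\text{if }\operatorname{dist}(z,E)\le2\varrho.
\end{equation}
Indeed, map $E$ affinely onto $[-1,1]$, so that $|z|\le5$. By expansion in Legendre polynomials, there is $C_1\ge2$ such that on this disc a polynomial of degree less than $k$ is bounded by $C_1^k$ times its $L^2[-1,1]$ norm. On the disc of radius $5C_1^4$ we have $|\Phi|\le N=e^{C\varrho}$. So on $|z|\le5$ the first $k$ terms of the Taylor series approximate $\Phi$ within $2NC_1^{-4k}$. It follows that $|\Phi(z)|\le CC_1^k(\theta+NC_1^{-4k})$. The least $k$ with $NC_1^{-4k}\le\theta$ gives \eqref{eq:prop}.

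Suppose that $a<1$. Then $\|S\|\le\Tr S=2a/\pi$. For $k\ge0$ let $P_k$ be the spectral projection of $S$ for $(2^{-k-1}a,2^{-k}a]$. Apply \eqref{eq:prop} at $\bar z$ to the unit vectors in its range, with $E=[-a,a]$ and $\theta^2=2^{-k}$. This gives $\|P_ke^{iz\cdot}\|^2\le C2^{-3k/4}$. On that range $W^{-2}\le Ca^{-1/2}2^{k/2}$, and summing over $k$ proves \eqref{eq:goal}.

Now let $a\ge1$. Let $B$ be $[-a,a]$ or its complement in $\R$, and suppose that $\int_B|\Phi|^2\le\theta^2\le1$. The point $z$ is within $\sqrt2\,t$ of $a$ or $-a$, and $B$ contains an interval of length $1\vee t$ which ends there. So \eqref{eq:prop} gives
\begin{equation}\label{eq:first}
|\Phi(z)|\le C\theta^{3/4}e^{Ct}.
\end{equation}
We also have
\begin{equation}\label{eq:second}
|\Phi(z)|\le C\theta^{1/2}e^t.
\end{equation}
For $t\le1$ this follows from \eqref{eq:first}. For $t>1$ assume, by symmetry, that $\im z>0$. The function $e^{iz}\Phi(z)$ is bounded by one in the upper half-plane. Because $|z|=a$, harmonic measure seen from $z$ gives $B$ mass exactly $1/2$, and its density is at most $1/(\pi t)$. Subharmonicity and Jensen's inequality yield $\log|\Phi(z)|-t\le\frac14\log\frac{2\theta^2}{\pi t}$, which proves \eqref{eq:second}.

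A weighted geometric mean of \eqref{eq:first} and \eqref{eq:second} gives $|\Phi(z)|\le C\theta^{1/2+\gamma}e^{(1+\eta)t}$ for some $\gamma=\gamma(\eta)>0$. For $k\ge1$ let $P_k$ be the spectral projection of $S$, or of $1-S$, for $(2^{-k-1},2^{-k}]$. Then $\|P_ke^{iz\cdot}\|^2\le C2^{-k(1/2+\gamma)}e^{2(1+\eta)t}$, while $W^{-2}\le2\cdot2^{k/2}$ on the range of $P_k$. Summation again proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem (a)}

Until the last step we assume that $\delta\to0$ and that $\lambda$ is bounded, and constants may depend on this bound. By \eqref{eq:order}, for large $n$,
\begin{equation}\label{eq:regime}
\delta\le\ell_1,\qquad m\delta^3\ell_1^4\le C,\qquad m\delta^7\le C,\qquad m\delta^8\to0.
\end{equation}

\emph{Step 1: clusters.} Let $\mathcal G$ be the event that $X$ splits into clusters of one or two points, called \emph{singles} and \emph{pairs}, with the following properties. The centre $c_i$ of a cluster $i$ is its midpoint.
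\begin{itemize}
\item The two points of a pair are at distance at most $2\eps$, and any two singles are more than $2\eps$ apart.
\item The centre of a pair is more than $8\eps$ away from every other centre.
\item The number $p$ of pairs is at most $m/4$.
\end{itemize}
Such a splitting is unique. Outside $\mathcal G$ we put $p=0$. The first two properties can be met unless an arc of length $10\eps$ contains three points of $X$. By \eqref{eq:rep}, this has probability $O(m\delta^8)$, and the expected number of pairs of points at distance at most $2\eps$ is $O(m\delta^3)$. Thus $\p(\mathcal G)\to1$ and $\E p\le Cm\delta^3$.

Put $d_{ij}=d(c_i,c_j)$ for $i\ne j$, and $d_{ii}=1$. Let $|i|\in\{1,2\}$ be the size of the cluster $i$. Integrating \eqref{eq:rep} over the gaps inside pairs shows that, on $\mathcal G$, the joint intensity of $k$ distinct centres, $k'$ of which belong to pairs, is at most
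\begin{equation}\label{eq:centres}
C_km^k\delta^{3k'}\prod_{i<j}(1\wedge md_{ij})^{2|i||j|}.
\end{equation}

Let $\bar p=\frac{8\pi^2}9m\delta^3$. We claim that for every sequence $q\in[0,1]$,
\begin{equation}\label{eq:p}
\E(1-q)^p=e^{-\bar pq}+o(1).
\end{equation}
We may assume that $\bar p$ converges in $[0,\infty]$. The case $\bar p\to0$ is clear, and in the other cases $m\to\infty$. If the limit is finite, we use the theorem of Ben Arous and Bourgade \cite[Theorem 1.1]{BB}. In our normalisation it says that the number of gaps of $X$ shorter than $um^{-4/3}$ converges in law to a Poisson variable with mean $\pi^2u^3/9$. If $\bar p\to\infty$, let $p'$ count all pairs of points of $X$ at distance at most $2\eps$, so that $p'=p$ on $\mathcal G$. Since $\rho_X^{(2)}(0,u)\sim\pi^2m^4u^2/3$ uniformly for $0<u\le2\eps$, we have $\E p'\sim\bar p$. Fischer's inequality and \eqref{eq:rep} give $\E p'(p'-1)\le(\E p')^2+Cm\delta^8$. Hence $p/\bar p\to1$ in probability, and \eqref{eq:p} follows.

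\emph{Step 2: different clusters see independent sine processes.} Condition on $X\in\mathcal G$. Let $J_i=[-w_i/2,w_i/2]$, where $w_i=\eps$ for a single and $w_i=3\eps$ for a pair. For large $n$ and all $i,j$,
\begin{equation}\label{eq:sep}
w_i+w_j\le d_{ij}.
\end{equation}
The configurations $(Y-c_i)\cap J_i$ form a determinantal process with kernel
\[ K_{ij}(u,v)=k_n(c_i-c_j+u-v),\qquad k_n(u)=\frac{\sin\pi nu}{\sin\pi u}, \]
where we take $c_i\in[0,1)$. Let $S_i$ be the operator of Lemma \ref{lem:prolate} on $J_i$. Put all singles into one class, of size at least $m/2$, and let each pair be a class of its own. Given $X$, the set \eqref{eq:union} is a function of a sample from $\mathcal L_K$.

Let $\Gamma$ be the circle $|\zeta|=n/2$, let $\Gamma^+$ be its upper half, and write $t=|\im\zeta|$. Put $\Delta(\zeta)=((-1)^{n-1}e^{2\pi i\zeta}-1)^{-1}$. By the residue theorem and Cauchy's theorem,
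\[ k_n(u)=\oint_\Gamma e^{2\pi i\zeta u}\Delta(\zeta)\,\dd\zeta,\qquad\frac{\sin\pi nu}{\pi u}=-\int_{\Gamma^+}e^{2\pi i\zeta u}\dd\zeta. \]
The poles of $\Delta$ are at distance at least $1/2$ from $\Gamma$. So $|\Delta+\1_{\Gamma^+}|\le Ce^{-2\pi t}$ on $\Gamma$. Using also $k_n(u)=\pm k_n(u+1)$ when $c_i<c_j$, we get for all $i,j$
\[ (K-K_0)_{ij}=\oint_\Gamma B_{ij}(\zeta)\,e_\zeta\,e_{\bar\zeta}^*\,\dd\zeta,\qquad|B_{ij}(\zeta)|\le Ce^{-2\pi td_{ij}}. \]
Let $N_i(\zeta)^2$ be the bound of Lemma \ref{lem:prolate} for $w=w_i$ and $\eta=1/2$. Set $v_i=W_i^{-1}e_\zeta/N_i$ and $v_i'=W_i^{-1}e_{\bar\zeta}/N_i$. By \eqref{eq:sep},
\[ |B_{ij}|N_iN_j\le C\eps\,\ell_1^{-1/2}e^{-td_{ij}}. \]
On $\Gamma$, $t$ lies between $2/\pi$ and $1$ times the arc length to the nearer of the points $\pm n/2$. Hence the measure $m^{-1}\min\{(t/m)^{-1/2},(t/m)^{-3/2}\}|\dd\zeta|$ has mass at most $C$. Normalise it to a probability measure $\mu$. Then \eqref{eq:form} holds with $\beta_{ij}=B_{ij}N_iN_j\,\dd\zeta/\dd\mu$, and
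\begin{equation}\label{eq:aij}
a_{ij}\le\frac{C\eps^2m}{\ell_1}\int_0^\infty\Big(\Big(\frac tm\Big)^{1/2}+\Big(\frac tm\Big)^{3/2}\Big)e^{-td_{ij}}\dd t\le C\delta\,\psi(md_{ij}),
\end{equation}
where $\psi(u)=u^{-3/2}+u^{-5/2}$. Here we used $\delta^2/\ell_1\le\delta$.

In particular $\sum_ia_{ii}\le C\delta$. The functions $\psi(u)(1\wedge u)^2$ and $\psi(u)^2(1\wedge u)^8$ are integrable on $(0,\infty)$. So \eqref{eq:centres} gives the following bounds, in which $i\ne j$ and the expectations are restricted to $\mathcal G$:
\begin{align*}
\E\frac1m\sum_{|i|=|j|=1}a_{ij}&\le C\delta,&\E\frac1{\sqrt m}\sum_{|i|\ne|j|}a_{ij}&\le C\sqrt m\,\delta^4,\\
\E\sum_{|i|=|j|=2}a_{ij}&\le Cm\delta^7,&\E\sum_{|i|=2}\Big(\sum_{|j|=2}a_{ij}\Big)^2&\le Cm\delta^8.
\end{align*}
By \eqref{eq:regime}, $\Tr\mathsf A$ and $r$ tend to zero in probability, and $R$ is bounded in probability. Lemma \ref{lem:comp}(ii) shows that $\TV(\mathcal L_K,\mathcal L_{K_0})\to0$ in probability.

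Now multiply lengths by $n$ and put $I=[-\ell/2,\ell/2]$. Up to $o(1)$ in total variation, \eqref{eq:union} is obtained as follows. Each cluster $i$ receives an independent sine process $\Sigma_i$. A single contributes $\Sigma_i\cap I$. A pair with gap $s_i\eps$, $0<s_i\le2$, contributes the two configurations
\begin{equation}\label{eq:pair}
(\Sigma_i+s_i\ell/2)\cap I,\qquad(\Sigma_i-s_i\ell/2)\cap I.
\end{equation}

\emph{Step 3: the gaps may be taken independent.} Let $\varpi(\dd s)=\frac38s^2\dd s$ on $[0,2]$. Given $\mathcal G$ and the centres and sizes of the clusters, the vector $(s_i)$ ranges over the whole cube $(0,2]^p$. By Weyl's formula, its density $f$ with respect to $\varpi^{\otimes p}$ is proportional to
\[ \prod_{|i|=2}\frac{\sin^2(\pi\eps s_i)}{s_i^2}\prod_{\{x,x'\}}\sin^2\pi(x-x'), \]
where $x$ and $x'$ lie in different clusters. When $s_i$ changes, the two points $c_i\pm s_i\eps/2$ move in opposite directions. So a point $x'$ of another cluster contributes to $\partial_i\log f$ the term
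\[ \pi\eps\big(\cot\pi(c_i+s_i\eps/2-x')-\cot\pi(c_i-s_i\eps/2-x')\big). \]
The first product contributes $O(\eps^2)$. Therefore
\[ |\partial_i\log f|\le G_i:=C\delta^2\sum_j(md_{ij})^{-2}, \]
where the sum includes $j=i$. The function $u^{-k}(1\wedge u)^4$ is integrable for $k=2,4$, so \eqref{eq:centres} gives $\E\1_{\mathcal G}\sum_{|i|=2}G_i^2\le Cm\delta^7$.

Let $O$ be the set of pairs $i$ for which $\Sigma_i$ has a point in $[-3\ell/2,3\ell/2]$. Given $X$, each pair belongs to $O$ with probability at most $3\ell_1$. The gaps of the other pairs do not affect \eqref{eq:pair}. Condition also on those gaps and on all the $\Sigma_i$, and let $f_O$ be the density of $(s_i)_{i\in O}$ with respect to $\varpi^{\otimes O}$. The measure $\varpi$ is log-concave, so it satisfies a Poincar\'e inequality, and its powers do so with the same constant. Thus
\[ \TV(f_O\varpi^{\otimes O},\varpi^{\otimes O})^2\le1-\Big(\int\sqrt{f_O}\Big)^2\le C\int|\nabla\sqrt{f_O}|^2\le C\sum_{i\in O}G_i^2. \]
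By \eqref{eq:regime}, the expectation of the right side is at most $C\ell_1m\delta^7\le C\delta^4/\ell_1^3\le C\delta$.

Let $\sP$ be the law of $\Sigma\cap I$. Let $\sQ$ be the joint law of the two configurations \eqref{eq:pair} built from $\Sigma$ and an independent $s\sim\varpi$. Both marginals of $\sQ$ equal $\sP$. We have proved that, up to $o(1)$ in total variation, our process is the superposition of the $m$ coordinates of a sample from
\begin{equation}\label{eq:model}
\sQ^{\otimes p}\otimes\sP^{\otimes(m-2p)},
\end{equation}
where $p$ is drawn first. On the same scale, $\Sigma^{[m]}$ corresponds to $\sP^{\otimes m}$.

\emph{Step 4: the lower bound.} Call a point of $\Sigma$ \emph{common} if it appears in both configurations \eqref{eq:pair}. The common points are those in an interval of length $(1-s)_+\ell$. There are at least two of them with probability
\[ q=\frac38\int_0^1s^2h((1-s)\ell)\,\dd s, \]
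and $\bar pq=\lambda$. Two common points $y,y'$ almost surely give the additive quadruple $y\pm s\ell/2$, $y'\pm s\ell/2$. By \eqref{eq:model} and \eqref{eq:p},
\begin{equation}\label{eq:lower}
\p(\mathcal Q_L)\ge1-\E(1-q)^p-o(1)=1-e^{-\lambda}-o(1).
\end{equation}

\emph{Step 5: the upper bound.} We prove that
\begin{equation}\label{eq:upper}
d_L(\Theta_{m,n},\Sigma^{[m]})\le1-e^{-\lambda}+o(1).
\end{equation}
We may assume that $\ell$ converges in $[0,\infty]$. If the limit is finite and positive, we may even assume that $\ell$ is constant. Indeed, $d_L$ is monotone and $\lambda$ is $m^4/n^3$ times a positive continuous function of $\ell$. So we can replace $\ell$ by a constant larger than its limit, and then let that constant decrease to the limit.

Fix $0<\eta<1/2$. We shall find a measure $\sQ'\le\sQ$ of mass $1-q'$, with a density $g'$ with respect to $\sP\otimes\sP$, such that
\begin{equation}\label{eq:trunc}
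\bar pq'\le\lambda+C\eta+o(1),\qquad\|g'\|_2^2\le C_\eta/\ell_1.
\end{equation}

\emph{The case $\ell\to0$.} Let $\sQ'$ be the part of $\sQ$ coming from the event that $\Sigma$ has at most two points in $[-3\ell/2,3\ell/2]$, at most one of which is common. Then $\bar p(q'-q)\le C\bar p\ell^9\to0$, because $\bar p\ell^4\le C$.

Write $\rho(\omega)$ for the correlation function of $\Sigma$ at a finite set $\omega$. It equals one if $\omega$ has at most one point. By Bonferroni's and Fischer's inequalities, the Janossy density of $\sP$ at $\omega$ is at least
\[ \rho(\omega)-\int_I\rho(\omega\cup\{u\})\,\dd u\ge(1-\ell)\rho(\omega). \]
Consider the Janossy density of $\sQ'$ at $(\omega,\omega')$. Outcomes with no common point contribute at most $\rho(\omega)\rho(\omega')$, by Fischer's inequality for each fixed $s$. If there is a common point $y$, we change variables from $(y,s)$ to $(y+s\ell/2,y-s\ell/2)$, with Jacobian $\ell$. In this case one of $\omega,\omega'$ is a single point, and the observed points of $\Sigma$ form a translate of the other. These outcomes therefore contribute at most $C\ell^{-1}\rho(\omega)\rho(\omega')$. So $g'\le C/\ell$, and \eqref{eq:trunc} follows since $\int g'\le1$.

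\emph{The case of constant $\ell$.} Now $\bar p$ is bounded, and $\sP,\sQ$ do not depend on $n$. The part of $\sQ$ with at most one common point has mass $1-q$. It has Janossy densities, by the same change of variables. Its marginals are dominated by $\sP$, so it is absolutely continuous with respect to $\sP\otimes\sP$. Truncating its density at a large constant gives $\sQ'$.

\emph{The case $\ell\to\infty$.} Here $q\to1/8$ and $\bar p$ is bounded. Let $\sQ'$ be the part of $\sQ$ with $s\ge1+2\eta$, so that $q'=(1+2\eta)^3/8$. For fixed such $s$ we observe $\Sigma$ in two disjoint intervals of length $\ell$. The diagonal blocks of the kernel agree with those of $K_0$, and the other two are
\[ \int_{-1/2}^{1/2}e^{\pm2\pi i\zeta s\ell}\,e_\zeta\,e_{\bar\zeta}^*\,\dd\zeta. \]
Move each path to the half of the circle $|\zeta|=1/2$ on which the exponential decays. Normalise the vectors as in Step 2, using Lemma \ref{lem:prolate} with $n=1$ and $w=\ell$. The remaining scalar factor is at most $C_\eta\ell e^{-2\pi\eta\ell|\im\zeta|}$, and the integral of this bound over the circle is at most $C_\eta$. Taking $\mu$ proportional to it gives $a_{12},a_{21}\le C_\eta$. By Lemma \ref{lem:comp}(i), with two classes, the conditional law given $s$ has a density of $L^2(\sP\otimes\sP)$ norm at most $C_\eta$. Integrating over $s$ gives \eqref{eq:trunc}.

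In all three cases, let $\sQ_1',\sQ_2'$ be the marginals of $\sQ'$, and put
\[ \tilde\sQ=\sQ'+\frac1{q'}(\sP-\sQ_1')\otimes(\sP-\sQ_2'). \]
This is a coupling of $\sP$ with itself. The measures $\sP-\sQ_k'$ have mass $q'$ and densities in $[0,1]$, so the density $g$ of $\tilde\sQ$ satisfies $\|g\|_2\le\|g'\|_2+1$. Both $\sQ^{\otimes p}$ and $\tilde\sQ^{\otimes p}$ dominate $\sQ'^{\otimes p}$. Hence replacing $\sQ$ by $\tilde\sQ$ in \eqref{eq:model} costs at most $1-(1-q')^p$. A superposition does not depend on the order of the coordinates, so Lemma \ref{lem:match} gives
\[ d_L(\Theta_{m,n},\Sigma^{[m]})\le1-\E(1-q')^p+\frac{4\|g\|_2\,\E p}m+o(1). \]
The term containing $g$ is at most $C_\eta\delta^3\ell_1^{-1/2}\to0$. Using \eqref{eq:p} and \eqref{eq:trunc} and letting $\eta\to0$, we obtain \eqref{eq:upper}. Together with \eqref{eq:test} and \eqref{eq:lower}, this proves (a) when $\delta\to0$ and $\lambda$ is bounded.

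\emph{Step 6: the general case.} Passing to a subsequence, we may assume that $\lambda$ is bounded or tends to infinity. If it is bounded, then $\delta=L/n\to0$, either by assumption or by \eqref{eq:order} and $m\to\infty$, and we are done. If $\lambda\to\infty$, then $m\to\infty$ under either assumption of (a). Fix $\lambda_0>0$ and choose $L'<L$ with $\lambda(m,n,L')=\lambda_0$. By the bounded case, $\p(\mathcal Q_L)\ge\p(\mathcal Q_{L'})\to1-e^{-\lambda_0}$. Since $\lambda_0$ is arbitrary, $\p(\mathcal Q_L)\to1$, and \eqref{eq:test} finishes the proof. \qed

\subsection{Proof of Theorem (b)}

By \eqref{eq:order}, the condition on $L$ is equivalent to $\lambda\to0$, and it implies $\delta\to0$. So it is sufficient, by (a). For necessity, in view of \eqref{eq:test}, it is enough to prove that
\begin{equation}\label{eq:nec}
\p(\mathcal Q_L)\to0\quad\Longrightarrow\quad\lambda\to0.
\end{equation}
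Suppose that $\lambda$ is bounded away from zero along a subsequence. We may assume that on it $m\to\infty$ or $m$ is constant. In the first case, (a) shows that $\p(\mathcal Q_L)\not\to0$.

In the second case $\lambda\le Cm^4\eps^3$ shows that $\eps\ge\eps_0$ for some $\eps_0\in(0,1/4)$. Since $m\ge2$, with a positive probability independent of $n$ there are distinct $x,x'\in X$ at distance at most $\eps_0/2$. The arcs of length $\eps_0$ centred at them share an arc of length $\eps_0/2$. The number of points of $Y$ in this arc has mean $n\eps_0/2$ and a smaller variance. So, with probability tending to one, it contains two points $y,y'$. Then $y-x$, $y'-x'$, $y-x'$, $y'-x$ almost surely form an additive quadruple in \eqref{eq:union}. This proves \eqref{eq:nec}. \qed

\subsection{Proof of Theorem (c)}

We first show that
\begin{equation}\label{eq:poisson}
d_L(\Sigma^{[m]},\Pi)\to0\quad\Longleftrightarrow\quad\ell\to0.
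\end{equation}
After rescaling, we are comparing $\Sigma_1\cup\dots\cup\Sigma_m$ on $I$ with a Poisson process of intensity $m$. The correlation functions of the former are at most $m^k$, so the likelihood ratio is bounded by $e^{m\ell}$.

Let $\ell<1$. Divide $I$ into cells $I_a$ of equal length $\tau$, and let $N_a$ be the number of points of the superposition in $I_a$. We use the classical Poisson--Charlier expansion, which is applied in a related setting in \cite{Ir}. The coefficients of $z^k$ in $(1+z)^Ne^{-m\tau z}$ are polynomials in $N$. They form an orthogonal basis for the Poisson law with mean $m\tau$, with squared norms $(m\tau)^k/k!$. Let $z_a$ be independent centred complex Gaussian variables of variance $1/(m\tau)$, so that $\E|z_a|^{2k}=k!/(m\tau)^k$. Parseval's identity gives, for the vectors of counts,
\[ 1+\chi^2=\E_z\Big|\E\prod_a(1+z_a)^{N_a}e^{-m\tau z_a}\Big|^2=\E_z\big|\det(1+T)e^{-\Tr T}\big|^{2m}. \]
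Here $T=\sum_az_aS^{1/2}\1_{I_a}S^{1/2}$, and $S$ is the sine kernel operator on $I$. Each $S^{1/2}\1_{I_a}S^{1/2}$ is positive with trace $\tau$, so $m\,\E_z\|T\|_\HS^2\le\ell$. By \eqref{eq:det}, $1+\chi^2\le1/(1-\ell)$. Refining the partition, we get $4d_L(\Sigma^{[m]},\Pi)^2\le\ell/(1-\ell)$.

Conversely, let $\ell\ge\ell_0>0$ along a subsequence. The number of points of the superposition in a subinterval of length $\ell_0$ is a sum of $m$ i.i.d.\ variables. Their law is fixed, with mean $\ell_0$ and variance less than $\ell_0$. For each $m$ this sum is not Poisson. As $m\to\infty$, the central limit theorem keeps its law away from the Poisson law with the same mean. This proves \eqref{eq:poisson}.

If $L=o(m)$, then also $L=o(n)$, and the formula in (c) follows from (a), \eqref{eq:poisson} and \eqref{eq:small}. In particular, the condition on $L$ in (c) is sufficient.

Suppose finally that $d_L(\Theta_{m,n},\Pi)\to0$. By \eqref{eq:test} and \eqref{eq:nec}, $\lambda\to0$. Part (b) and the triangle inequality give $d_L(\Sigma^{[m]},\Pi)\to0$, so $L=o(m)$. Now \eqref{eq:small} gives $L=o((mn)^{3/7})$. \qed

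\section{Concluding remarks}

The last section of \cite{Tk} leaves aside products of several Haar matrices in which all sizes but one are fixed. The estimates above cover this case.

Fix $m$, and let $A$ be any random $m\times m$ unitary matrix with almost surely simple spectrum. Assume that its law does not depend on $n$ and that it is independent of the Haar matrix $A'\in U(n)$. Let $L=o(n)$. Given $A$, all clusters are singles once $n$ is large. The bound \eqref{eq:aij} does not use the law of $A$, and it shows that $\sum_{i,j}a_{ij}\to0$. By Lemma \ref{lem:comp}(i) and dominated convergence, the distance $d_L$ between the rescaled eigenphases of $A\otimes A'$ and $\Sigma^{[m]}$ tends to zero. A tensor product of independent Haar matrices of fixed sizes $n_1,\dots,n_k$ has simple spectrum almost surely, because the eigenphases of the factors have a joint density. Tensoring it with $A'$ therefore gives, in total variation on windows of length $o(n)$, a superposition of $n_1\cdots n_k$ independent sine processes.

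We have not determined the critical length when there are three or more factors and at least two of them grow. For two factors, the theorem does not give the limiting value of the distance to $\Sigma^{[m]}$ for fixed $m$ and $L\asymp n$, nor, in general, that of the distance to $\Pi$ for $L\asymp m$.

\begin{thebibliography}{99}

\bibitem{BB} G. Ben Arous and P. Bourgade, Extreme gaps between eigenvalues of random matrices, \emph{Ann. Probab.} 41 (2013), 2648--2681.

\bibitem{BMEL} L. Bittel, A. A. Mele, J. Eisert and L. Leone, Optimal trace-distance bounds for free-fermionic states: testing and improved tomography, arXiv:2409.17953.

\bibitem{DV} L. Decreusefond and A. Vasseur, Stein's method and Papangelou intensity for Poisson or Cox process approximation, preprint, 2018.

\bibitem{HN} Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

\bibitem{HSS} P. J. Hanlon, R. P. Stanley and J. R. Stembridge, Some combinatorial aspects of the spectra of normally distributed random matrices, \emph{Contemp. Math.} 138 (1992), 151--174.

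\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}, University Lecture Series 51, Amer. Math. Soc., 2009.

\bibitem{Ho} R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, \emph{Israel Math. Conf. Proc.} 8 (1995), 1--182.

\bibitem{Ir} A. Irfan, On trace averages and sharp asymptotics for powers of Haar-unitary matrices, arXiv:2610.32570.

\bibitem{MM} E. S. Meckes and M. W. Meckes, Self-similarity in the circular unitary ensemble, \emph{Discrete Anal.} (2016), arXiv:1507.05876.

\bibitem{Ol} G. Olshanski, Determinantal point processes and fermion quasifree states, arXiv:2002.10723.

\bibitem{STKZ} M. Smaczy\'nski, T. Tkocz, M. Ku\'s and K. \.Zyczkowski, Extremal spacings between eigenphases of random unitary matrices and their tensor products, \emph{Phys. Rev. E} 88 (2013), 052902.

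\bibitem{TKRWV} K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, The $\chi^2$-divergence and mixing times of quantum Markov processes, \emph{J. Math. Phys.} 51 (2010), 122201.

\bibitem{Tk} T. Tkocz, A note on the tensor product of two random unitary matrices, \emph{Electron. Commun. Probab.} 18 (2013), no. 16, 1--7.

\bibitem{TSKZZ} T. Tkocz, M. Smaczy\'nski, M. Ku\'s, O. Zeitouni and K. \.Zyczkowski, Tensor products of random unitary matrices, \emph{Random Matrices Theory Appl.} 1 (2012), 1250009.

\end{thebibliography}

\end{document}
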